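\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{assumption}[proposition]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[proposition]{Remark}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbW}{\mathbb{W}}
\newcommand{\useq}{\mathbf{u}}
\newcommand{\wseq}{\mathbf{w}}
\newcommand{\zseq}{\mathbf{z}}
\newcommand{\dseq}{\mathbf{d}}

\begin{document}

\title{Signal Bound Disturbance Attenuation Regulator:\\
A Short Proof of the Finite Horizon Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of Mannini and Rawlings' finite
horizon solution to the signal bound disturbance attenuation regulator (SiDAR).
The SiDAR is a linear quadratic state feedback game in which the disturbance has
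a fixed energy budget. If the disturbance acts within the range of the control
and affects the terminal cost, then a Riccati recursion and a scalar convex
minimization give the optimal cost and policies from every initial state. We
derive this from one completed square and one choice of sign by the disturbance.
No minimax theorem, duality theorem, or mixed strategy is used. The printed
statement needs two corrections, each forced by a scalar counterexample: an
index must be shifted, and monotonicity in the stage needs a condition on the
terminal weight, which we give in necessary and sufficient form. With an infimum
in place of the minimum, the same argument proves the cost formula without
either assumption on the disturbance.
\end{abstract}

\section{Introduction}

The signal bound disturbance attenuation regulator (SiDAR) is a zero-sum game
played on a linear system. At each stage the controller moves and the
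disturbance replies, drawing on an energy budget that must last the whole
horizon. Charging a price $\lambda$ for energy in place of the budget leads to a
Riccati recursion and to an upper bound on the optimal cost. The difficulty is
the matching lower bound. The worst-case disturbance of the priced game is a
state feedback, so the energy it spends depends on the controller's moves and
may miss the budget.

For zero initial state the problem belongs to $H_\infty$ control, whose
game-theoretic treatment is set out by Ba\c{s}ar and Bernhard \cite{BB}.
Didinsky and Ba\c{s}ar \cite{DB} treated nonzero initial states. They solved the
open-loop problem first, passed from it to other information structures, and
found two regions of initial states: one with a saddle point in pure strategies,
and one where the saddle point requires mixed strategies. Nonzero initial states
were also studied by van den Broek, Engwerda, and Schumacher \cite{BES} and by
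Mannini, Hespanha, and Rawlings \cite{MHR}.

Mannini and Rawlings \cite[Proposition 7]{MR} stated the recursive solution
considered here. Their proof begins with two stages and a stacked Lagrangian. It
invokes four propositions on quadratic minmax problems from \cite{RMK}, the
minimax theorem, a pseudoinverse form of the Riccati recursion, and an induction
on joint convexity. Their formula for the derivative in $\lambda$ then requires
analytic continuation.

We replace these steps with three consequences of a single identity:
\begin{itemize}
\item the Riccati feedback bounds the cost from above;
\item playing the feedback for one price against the disturbance sequence for
another gives convexity in $\lambda$ and the derivative formula at once;
\item if that sequence leaves part of the budget unspent at the optimal price,
the disturbance spends the rest along one fixed direction, and by choosing the
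sign after seeing the control it attains the upper bound.
\end{itemize}
The ingredients have precedents. Completing the square and freezing the
worst-case feedback into an open-loop sequence are standard \cite{BB}, and the
second item is the usual subgradient inequality for a Lagrangian dual. Moving
along a null vector until a sphere is reached is how Mor\'e and Sorensen
\cite{MS} handle the hard case of the trust region problem. The choice of sign
is a deterministic counterpart of the mixed strategies of \cite{DB}, the closest
earlier work.\footnote{Our account of \cite{DB} rests on the abstract of its
conference version and on the discussion in \cite{MR}.} What we add is identity
\eqref{eq:key}, which joins these ideas into a direct proof for the sequential
game without solving the open-loop game or a mixed extension.

Section~\ref{sec:setup} defines the game and Section~\ref{sec:solution} states
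its solution. Section~\ref{sec:regions} describes the solution regions,
Section~\ref{sec:examples} gives examples, and Section~\ref{sec:summary}
concludes. The appendix contains the complete proofs.

\textit{Notation:} A prime denotes transposition, $|\cdot|$ the Euclidean norm
or its induced matrix norm, and $\mathcal{R}(\cdot)$ the range. Symmetric
matrices are compared in the semidefinite order $\succeq$. Bold letters denote
sequences, as in $\wseq=(w_0,\dots,w_{N-1})$, and $\|\wseq\|^2:=\sum_k|w_k|^2$.
A pair of vectors $(u,w)$ is read as a column.

\section{SiDAR Set Up}
\label{sec:setup}

Fix a horizon $N\ge1$ and a budget $\alpha>0$. The system and the disturbance
set are
\[
x_{k+1}=Ax_k+Bu_k+Gw_k \qquad \bbW:=\{\wseq : \|\wseq\|^2\le\alpha\}
\]
with $x_k\in\bbR^n$, $u_k\in\bbR^m$, and $w_k\in\bbR^q$. For weights
$Q\succeq0$, $R\succ0$, and $P_f\succeq0$, let
\[
C(x_0,\useq,\wseq):=\sum_{k=0}^{N-1}(x_k'Qx_k+u_k'Ru_k)+x_N'P_fx_N
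\]
which is twice the objective $V$ of \cite{MR}. The SiDAR is the game
\begin{equation}
V^*(x_0):=\min_{u_0}\max_{w_0}\cdots\min_{u_{N-1}}\max_{w_{N-1}}
\frac{C(x_0,\useq,\wseq)}{2\alpha}\qquad\wseq\in\bbW
\label{eq:game}
\end{equation}
The main result uses two assumptions.

\begin{assumption}\label{as:range}
$\mathcal{R}(G)\subseteq\mathcal{R}(B)$.
\end{assumption}
\begin{assumption}\label{as:terminal}
$G'P_fG\ne0$.
\end{assumption}

These are Assumptions 2 and 3 of \cite{MR}. The stabilizability and
detectability assumed there are not needed.

\subsection{Dynamic Programming}
\label{sec:dp}

As in \cite[Section 2.1]{MR}, the meaning of \eqref{eq:game} is
$V^*(x_0)=V_0(x_0,\alpha)$, where $V_N(x,b):=x'P_fx/(2\alpha)$ and
\begin{equation}
V_k(x,b):=\min_u\max_{|w|^2\le b}
\Big[\frac{x'Qx+u'Ru}{2\alpha}+V_{k+1}(Ax+Bu+Gw,\,b-|w|^2)\Big]
\label{eq:bellman}
\end{equation}
The extrema are attained, and \emph{the minimizing $u$ is unique}. Indeed,
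suppose $V_{k+1}$ is continuous, nonnegative, and convex in $x$. Then the inner
maximum is continuous in $(x,u,b)$, convex in $(x,u)$, strictly convex in $u$,
and at least $u'Ru/(2\alpha)$. So it has exactly one minimizer, and $V_k$
inherits the three properties.

An \emph{optimal play} is a pair $(\useq,\wseq)$ in which every move attains its
extremum in \eqref{eq:bellman} at the current state $x_k$ and remaining budget
$b_k:=\alpha-\sum_{i<k}|w_i|^2$. A cost that the controller can guarantee is an
upper bound on $V^*$. A cost that the disturbance can force, while staying in
$\bbW$ and choosing each $w_k$ from $u_0,\dots,u_k$, is a lower bound.

\begin{remark}
The game is also displayed in \cite{MR} with $\|\wseq\|^2$ in place of $\alpha$
in the denominator. That ratio must be read on the sphere $\|\wseq\|^2=\alpha$,
as it is in the proofs there, since it is unbounded near $\wseq=0$ when
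$x_0'Qx_0>0$. Restricting to the sphere changes no $V_k$, because the last
maximization is that of a convex function over a ball.
\end{remark}

\section{SiDAR Solution}
\label{sec:solution}

\subsection{Finite Horizon Solution}

Write $E:=\begin{bmatrix}B&G\end{bmatrix}$. Starting from $\Pi_N:=P_f$, define
the following functions of $\lambda$ for $k=N-1,\dots,0$:
\begin{equation}
\begin{gathered}
D_k:=\lambda I-G'\Pi_{k+1}G \qquad
M_k:=\begin{bmatrix}R+B'\Pi_{k+1}B&B'\Pi_{k+1}G\\
G'\Pi_{k+1}B&-D_k\end{bmatrix}\\
\begin{bmatrix}K_k\\J_k\end{bmatrix}:=-M_k^{-1}E'\Pi_{k+1}A\\
\Pi_k:=Q+A'\Pi_{k+1}A-A'\Pi_{k+1}EM_k^{-1}E'\Pi_{k+1}A
\end{gathered}
\label{eq:riccati}
\end{equation}
The feasibility bounds are $\lambda_N:=|G'P_fG|$ and
\begin{equation}
\lambda_k:=\min\{\lambda\ge\lambda_{k+1}:\lambda\ge|G'\Pi_k(\lambda)G|\}
\qquad k=N-1,\dots,1
\label{eq:bounds}
\end{equation}
Thus $\lambda_k$ is $\lambda_{k+1}$ if that value satisfies the inequality, and
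otherwise it is the root of $\lambda=|G'\Pi_k(\lambda)G|$ above $\lambda_{k+1}$.
Finally, let
\[
L(\lambda):=\frac{x_0'\Pi_0(\lambda)x_0}{2\alpha}+\frac{\lambda}{2}
\]

Proposition~\ref{prop:main} is \cite[Proposition 7]{MR}, with the two
corrections listed in Remark~\ref{rem:corrections}.

\begin{proposition}[Finite horizon SiDAR]\label{prop:main}
Suppose Assumptions~\ref{as:range} and~\ref{as:terminal} hold, and let
$x_0\in\bbR^n$. The bounds \eqref{eq:bounds} exist. On $[\lambda_1,\infty)$ the
recursion \eqref{eq:riccati} is well defined, and $L$ is convex with a unique
minimizer $\lambda^*$. In items 1 and 2, all matrices are evaluated at
$\lambda^*$.
\begin{enumerate}
\item In every optimal play $u_k=K_kx_k$. Equivalently, for some $\zeta_k$,
\begin{equation}
M_k\begin{bmatrix}u_k\\ \zeta_k\end{bmatrix}
=-\begin{bmatrix}B'\\G'\end{bmatrix}\Pi_{k+1}Ax_k
\label{eq:ucond}
\end{equation}
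This feedback guarantees $C/(2\alpha)\le V^*(x_0)$ for all $\wseq\in\bbW$.
\item The guarantee holds with equality exactly when $\|\wseq\|^2=\alpha$ and,
for every $k$,
\begin{equation}
G'\Pi_{k+1}Bu_k+(G'\Pi_{k+1}G-\lambda^*I)w_k=-G'\Pi_{k+1}Ax_k
\label{eq:wcond}
\end{equation}
The disturbance in every optimal play satisfies these conditions.
\item The optimal cost is $V^*(x_0)=L(\lambda^*)$.
\item For $\lambda\ge\lambda_1$, each $\Pi_k(\lambda)$ is nonincreasing in
$\lambda$. The ordering $\Pi_0(\lambda)\succeq\dots\succeq\Pi_N(\lambda)$ holds
if and only if $\Pi_{N-1}(\lambda)\succeq P_f$, and in particular whenever
$Q\succeq P_f$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof sketch.} Completing the square shows that the gains
$K_k(\lambda)$ guarantee the cost $L(\lambda)$. Let $\zseq(\lambda)$ be the
disturbance sequence generated from $x_0$ by $u_k=K_k(\lambda)x_k$ and
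$w_k=J_k(\lambda)x_k$. The slope of $L$ is a positive multiple of the unspent
budget $\alpha-\|\zseq(\lambda)\|^2$. If the slope vanishes at $\lambda^*$, then
$\zseq(\lambda^*)$ forces the cost $L(\lambda^*)$. Otherwise
$\lambda^*=\lambda_1$ and some $D_j$ is singular. The disturbance then uses up
its budget by adding a multiple of a null vector at stage $j$. This creates one
term of uncertain sign, which the disturbance makes nonnegative because it has
already seen $u_j$. Section~\ref{app:proofs} gives the details.

\begin{remark}[Corrections to the printed statement]\label{rem:corrections}
First, \cite[Proposition 7]{MR} defines $\lambda_k$ through $\Pi_{k+1}$. We use
$\Pi_k$, as the two-stage result \cite[Proposition 6]{MR} does. With the printed
index, item 3 is false. Second, the ordering in item 4 is asserted there without
a condition, and in that form it is false. Section~\ref{sec:counter} gives both
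counterexamples.
\end{remark}

\begin{remark}[Policy at an arbitrary state and budget]
Apply Proposition~\ref{prop:main} to the last $N-k$ stages. For $b>0$ it shows
that the minimizer in \eqref{eq:bellman} is $K_k(\lambda)x$, where $\lambda$
minimizes $x'\Pi_k(\lambda)x+\lambda b$ over $[\lambda_{k+1},\infty)$. This is
the nonlinear online policy of \cite[Section 3.3]{MR}. For $b=0$ the remaining
problem is the linear quadratic regulator.
\end{remark}

\subsection{Optimal Cost without Range Inclusion}

Relaxing Assumption~\ref{as:range} is left to future work in \cite{MR}. For the
optimal cost, our argument needs only a small change.

\begin{proposition}[Optimal cost for arbitrary $B$ and $G$]\label{prop:general}
Drop Assumptions~\ref{as:range} and~\ref{as:terminal}. Let $\Lambda$ be the set
of $\lambda>0$ for which \eqref{eq:riccati} yields $D_k(\lambda)\succ0$ for
$k=N-1,\dots,0$. Then $\Lambda=(\bar\lambda,\infty)$ for some finite
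$\bar\lambda\ge0$, and $V^*(x_0)=\inf_{\lambda\in\Lambda}L(\lambda)$ for every
$x_0$.
\end{proposition}

\noindent\textbf{Proof sketch.} An eigenvector for the smallest eigenvalue of
the matrices $D_k(\lambda)$ takes the place of the null vector. The loss is at
most a constant times that eigenvalue, which can be made arbitrarily small. See
Section~\ref{app:proofs}.

\section{Solution Regions and Properties}
\label{sec:regions}

Let $\mathcal{X}_L(\alpha)$ be the set of initial states with
$\lambda^*=\lambda_1$. On this set the optimal gain $K_0(\lambda_1)$ does not
depend on $x_0$. The next corollary recovers \cite[Propositions 8 and 15]{MR},
without the hypotheses $Q\succ0$ and $P_f\succ0$ of the former.

\begin{corollary}[Derivative and linear region]
Under Assumptions~\ref{as:range} and~\ref{as:terminal},
\[
\frac{dL}{d\lambda}=\frac12-\frac{\|\zseq(\lambda)\|^2}{2\alpha}
\]
on $[\lambda_1,\infty)$, with a right derivative at $\lambda_1$. The derivative
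is nondecreasing, and
$\mathcal{X}_L(\alpha)=\{x_0:\|\zseq(\lambda_1)\|^2\le\alpha\}$ is a possibly
unbounded ellipsoid centered at the origin.
\end{corollary}

\begin{proof}
The formula is obtained in the first step of the proof of
Proposition~\ref{prop:main}. Since $L$ is convex, its derivative is
nondecreasing, and $\lambda_1$ is the minimizer exactly when the derivative
there is nonnegative. The sequence $\zseq(\lambda_1)$ is linear in $x_0$.
\end{proof}

\section{Numerical Examples}
\label{sec:examples}

The examples are scalar, have $N=2$, and satisfy all four assumptions of
\cite{MR}.

\subsection{The choice of sign}
\label{sec:sign}

Take $A=B=G=Q=R=1$ and $P_f=2$. Then $\lambda_1=\lambda_2=2$, and at this price
\[
\Pi_k=2\qquad D_k=0\qquad K_k=-1\qquad J_k=1/2\qquad \zseq=(x_0/2,\,x_0/4)
\]
For $5x_0^2\le16\alpha$ we therefore have $V^*(x_0)=1+x_0^2/\alpha$. The
disturbance forces this cost by playing $w_0=x_0/2$ and then
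$w_1=\pm(\alpha-x_0^2/4)^{1/2}$, with the sign of $u_1+x_1$ (either sign if this
is zero).

Here $C(0,0,\wseq)=w_0^2+2(w_0+w_1)^2$ has largest eigenvalue
$(5+\sqrt{17})/2$, and the stacked duality argument of \cite{MR} applies only to
prices at least that large. At $x_0=0$, the minimum of $L$ over those prices is
about $2.28$, whereas $V^*(0)=1$. So the lower bound at smaller prices needs its
own argument, which the choice of sign supplies.

\subsection{Necessity of the corrections}
\label{sec:counter}

For the index, take $A=0$, $B=G=R=P_f=1$, $Q=2$, and $x_0=0$. Defining
$\lambda_1$ through $\Pi_2$ would give $\lambda_1=1$ and the cost $1/2$. But one
of the moves $w_0=\pm\sqrt\alpha$ makes $x_1^2\ge\alpha$, so $V^*(0)\ge1$.
Definition \eqref{eq:bounds} gives $\lambda_1=2$ and $V^*(0)=1$.

For the ordering, take the system of Section~\ref{sec:sign} at
$\lambda=4>\lambda_1$. Then $\Pi_0=83/47<\Pi_1=9/5<\Pi_2=2$, so $\Pi_k$ strictly
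increases with $k$.

\section{Summary}
\label{sec:summary}

Under Assumptions~\ref{as:range} and~\ref{as:terminal}, and with the two
corrections above, the finite horizon SiDAR solution follows from one completed
square. The optimal cost is certified by an explicit strategy for each player: a
linear feedback for the controller, and a fixed sequence with at most one binary
decision for the disturbance. The cost formula, written as an infimum, holds
without either assumption.

\section{Appendix}

The proof uses three lemmas. The first completes the square at one stage. Its
nonsingularity claim is also \cite[Proposition 24]{MR}, and we prove it here.

\begin{lemma}[One stage]\label{lem:stage}
Let $P\succeq0$, $\lambda>0$, and $D:=\lambda I-G'PG\succeq0$. Suppose that
Assumption~\ref{as:range} holds or that $D\succ0$. Write $M,K,J,T(P,\lambda)$
for $M_k,K_k,J_k,\Pi_k$ in \eqref{eq:riccati} with $P$ in place of $\Pi_{k+1}$.
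Then $M$ is nonsingular, and with $x_+:=Ax+Bu+Gw$ and $e:=(u-Kx,\,w-Jx)$,
\begin{equation}
x'Qx+u'Ru-\lambda|w|^2+x_+'Px_+=x'T(P,\lambda)x+e'Me
\label{eq:square}
\end{equation}
Moreover, $Q\preceq T(P,\lambda)\preceq T(\tilde P,\mu)$ for every pair
$(\tilde P,\mu)$ that meets the same hypotheses and has $\tilde P\succeq P$ and
$\mu\le\lambda$.
\end{lemma}

\begin{proof}
Suppose $(u,w)$ is a null vector of $M$. Multiplying on the left by $(u,-w)'$
gives $u'(R+B'PB)u+w'Dw=0$, so $u=0$ and $Dw=0$. If $D\succ0$, then $w=0$. Under
Assumption~\ref{as:range}, the first block row $B'PGw=0$ implies $G'PGw=0$, so
$\lambda w=Dw=0$. Hence $M$ is nonsingular.

With $y:=(u,w)$, the left side of \eqref{eq:square} is
$x'(Q+A'PA)x+2y'E'PAx+y'My$. Completing the square in $y$ gives the right side.

Note that $e'Me\le0$ if $u=Kx$, and $e'Me\ge0$ if $w=Jx$. Taking $u=Kx$ and
$w=0$ gives $T(P,\lambda)\succeq Q$. Now take $w=Jx$ and $u=\tilde Kx$, where
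$\tilde K$ is the gain for $(\tilde P,\mu)$. The left side of \eqref{eq:square}
is at least $x'T(P,\lambda)x$. Replacing $(P,\lambda)$ by $(\tilde P,\mu)$ does
not decrease it, and the result is at most $x'T(\tilde P,\mu)x$.
\end{proof}

The second lemma shows that the recursion is defined down to $\lambda_1$, where
one of the conditions $D_k\succeq0$ is tight.

\begin{lemma}[Feasibility bounds]\label{lem:bounds}
Under Assumptions~\ref{as:range} and~\ref{as:terminal}, the bounds
\eqref{eq:bounds} exist and are positive. On $[\lambda_1,\infty)$, each $D_k$ is
positive semidefinite, and each $\Pi_k$ is positive semidefinite, continuous,
and nonincreasing. Some $D_j(\lambda_1)$ is singular.
\end{lemma}

\begin{proof}
We have $\lambda_N>0$ and $D_{N-1}\succeq0$ on $[\lambda_N,\infty)$, so by
Lemma~\ref{lem:stage}, $\Pi_{N-1}$ has the three stated properties there.
Suppose $k\ge1$ and $\Pi_k$ has them on $[\lambda_{k+1},\infty)$. Then
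$\lambda-|G'\Pi_k(\lambda)G|$ is continuous and increases strictly to infinity.
So $\lambda_k$ exists, $D_{k-1}\succeq0$ on $[\lambda_k,\infty)$, and
Lemma~\ref{lem:stage} passes the three properties to $\Pi_{k-1}$ on that
interval.

Let $i$ be the largest index with $\lambda_i=\lambda_1$. Either $i=N$ or
$\lambda_i>\lambda_{i+1}$. In both cases $\lambda_1=|G'\Pi_i(\lambda_1)G|$, so
$D_{i-1}(\lambda_1)$ is singular.
\end{proof}

The third lemma gives one identity for each player.

\begin{lemma}[Cost identities]\label{lem:cost}
Fix $\lambda$ such that Lemma~\ref{lem:stage} applies at every stage of
\eqref{eq:riccati}.
\begin{enumerate}
\item Under the feedback $u_k=K_kx_k$, for every $\wseq$ and with
$r_k:=w_k-J_kx_k$,
\begin{equation}
C(x_0,\useq,\wseq)=x_0'\Pi_0x_0+\lambda\|\wseq\|^2-\sum_kr_k'D_kr_k
\label{eq:upper}
\end{equation}
\item Fix a stage $j$ and $v\in\bbR^q$. For $s\in\bbR$, let $(\useq^s,\wseq^s)$
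be the sequences generated from $x_0$ by $u_k=K_kx_k$ and $w_k=J_kx_k$, except
that $w_j=J_jx_j+sv$. In particular $\wseq^0=\zseq(\lambda)$. Then for every
control sequence $\useq$,
\begin{equation}
\begin{split}
C(x_0,\useq,\wseq^s)={}&x_0'\Pi_0x_0+\lambda\|\wseq^s\|^2-s^2v'D_jv\\
&+2s\,h(u_0,\dots,u_j)+C(0,\useq-\useq^s,0)
\end{split}
\label{eq:key}
\end{equation}
where the function $h$ does not depend on $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Summing \eqref{eq:square} along any trajectory gives
\begin{equation}
C(x_0,\useq,\wseq)=x_0'\Pi_0x_0+\lambda\|\wseq\|^2+\sum_ke_k'M_ke_k
\label{eq:sum}
\end{equation}
with residuals $e_k:=(u_k-K_kx_k,\,w_k-J_kx_k)$. Item 1 follows.

For item 2, note that the residuals are linear in $(x_0,\useq,\wseq)$, and split
\[
(x_0,\useq,\wseq^s)=(x_0,\useq^s,\wseq^s)+(0,\useq-\useq^s,0)
\]
The first summand has residual $(0,sv)$ at stage $j$ and zero elsewhere. Let
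$\hat e_k$ be the residuals of the second. Then
\[
\sum_ke_k'M_ke_k=-s^2v'D_jv+2s\,(0,v)'M_j\hat e_j+\sum_k\hat e_k'M_k\hat e_k
\]
By \eqref{eq:sum} applied to the second summand, the last sum is
$C(0,\useq-\useq^s,0)$. Set $h:=(0,v)'M_j\hat e_j$. This depends only on
$u_k-u_k^s$ for $k\le j$. These $u_k^s$ do not depend on $s$, because $s$ first
affects the state at stage $j+1$.
\end{proof}

\subsection{Proofs of Main Results}
\label{app:proofs}

In both proofs, write
\[
f(\lambda):=2\alpha L(\lambda)=x_0'\Pi_0(\lambda)x_0+\lambda\alpha
\qquad g(\lambda):=\alpha-\|\zseq(\lambda)\|^2
\]

\begin{proof}[Proof of Proposition~\ref{prop:main}]
By Lemmas~\ref{lem:stage} and~\ref{lem:bounds}, the bounds exist, and all
matrices in \eqref{eq:riccati} are defined and continuous on
$[\lambda_1,\infty)$. Hence so are $f$ and $g$.

\medskip\noindent\textbf{First step: the multiplier.}
Let $\lambda,\mu\ge\lambda_1$, and run the feedback $K_k(\mu)$ against the fixed
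sequence $\zseq(\lambda)$. By \eqref{eq:key} at $\lambda$ with $s=0$, and by
\eqref{eq:upper} at $\mu$, the resulting cost satisfies
\[
x_0'\Pi_0(\lambda)x_0+\lambda\|\zseq(\lambda)\|^2\ \le\ C\ \le\
x_0'\Pi_0(\mu)x_0+\mu\|\zseq(\lambda)\|^2
\]
Rearranging, and then exchanging the roles of $\lambda$ and $\mu$, gives
\[
(\mu-\lambda)g(\lambda)\le f(\mu)-f(\lambda)\le(\mu-\lambda)g(\mu)
\]
So $g$ is nondecreasing and, being continuous, is the derivative of $f$. Thus
$f$ is convex. It has a minimizer $\lambda^*$ because
$f(\lambda)\ge\lambda\alpha$. The minimizer is unique because $f$ is rational
and unbounded, and so is not constant on any interval. Either $g(\lambda^*)=0$,
or $g(\lambda^*)>0$ and $\lambda^*=\lambda_1$.

\medskip\noindent\textbf{Second step: the optimal cost.}
Evaluate everything at $\lambda^*$. Under the feedback $u_k=K_kx_k$, identity
\eqref{eq:upper} gives, for every $\wseq\in\bbW$,
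\begin{equation}
C=f(\lambda^*)-\lambda^*(\alpha-\|\wseq\|^2)-\sum_kr_k'D_kr_k\le f(\lambda^*)
\label{eq:guarantee}
\end{equation}
We show that the disturbance can force $C\ge f(\lambda^*)$. If $g(\lambda^*)=0$,
the sequence $\zseq(\lambda^*)$ does so, by \eqref{eq:key} with $s=0$.

Otherwise $\lambda^*=\lambda_1$, and Lemma~\ref{lem:bounds} gives a stage $j$
and a unit vector $v$ with $D_jv=0$. By linearity $\wseq^s=\zseq+s\dseq$, where
$d_k=0$ for $k<j$ and $d_j=v$. Since $\|\zseq\|^2<\alpha$, the quadratic
equation $\|\wseq^s\|^2=\alpha$ has one positive and one negative root. The
disturbance plays $z_0,\dots,z_{j-1}$, which is consistent with both roots.
After seeing $u_j$, it picks a root $s$ with $s\,h(u_0,\dots,u_j)\ge0$ and
follows $\wseq^s$ to the end. It spends exactly $\alpha$, and whatever controls
are played, \eqref{eq:key} gives
\[
C=f(\lambda^*)+2sh+C(0,\useq-\useq^s,0)\ge f(\lambda^*)
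\]
Hence $2\alpha V^*(x_0)=f(\lambda^*)$, which is item 3.

\medskip\noindent\textbf{Third step: the policies.}
The guarantee in item 1 is \eqref{eq:guarantee}. Since $\lambda^*>0$ and
$D_k\succeq0$, equality holds there exactly when $\|\wseq\|^2=\alpha$ and
$D_kw_k=D_kJ_kx_k$ for all $k$. By the second block row of \eqref{eq:ucond},
with $\zeta_k=J_kx_k$, the latter condition is \eqref{eq:wcond}.

Now take an optimal play. At every stage $k$, the cost already incurred in
\eqref{eq:bellman} plus $V_k(x_k,b_k)$ equals $V^*(x_0)$. Suppose $u_i=K_ix_i$
for all $i<k$. By \eqref{eq:guarantee}, continuing with this feedback keeps the
total at most $V^*(x_0)$, however the budget $b_k$ is spent. So $K_kx_k$ attains
the minimum in \eqref{eq:bellman}. That minimizer is unique
(Section~\ref{sec:dp}), so $u_k=K_kx_k$. By induction the whole play follows the
feedback. Its cost is $V^*(x_0)$, so it gives equality in \eqref{eq:guarantee}.
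This proves items 1 and 2.

\medskip\noindent\textbf{Fourth step: monotonicity.}
Monotonicity in $\lambda$ is part of Lemma~\ref{lem:bounds}. By
Lemma~\ref{lem:stage}, $\Pi_k\succeq\Pi_{k+1}$ implies $\Pi_{k-1}\succeq\Pi_k$
for $1\le k\le N-1$. So the whole ordering is equivalent to
$\Pi_{N-1}\succeq P_f$. The same lemma gives $\Pi_{N-1}\succeq Q$, which
completes item 4.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
We use Lemma~\ref{lem:stage} in the case $D\succ0$. Suppose $D_i(\lambda)\succ0$
for all $i>k$. Raising $\lambda$ preserves these conditions and does not
increase $\Pi_{k+1}$, so it increases $D_k$ and eventually makes it positive
definite. Hence $\Lambda$ is nonempty and contains every number above any of its
points. It is open by continuity, so $\Lambda=(\bar\lambda,\infty)$.

Lemma~\ref{lem:cost} holds on $\Lambda$. As in the previous proof, it gives
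$2\alpha V^*(x_0)\le\inf_\Lambda f$ and $df/d\lambda=g$. If $g(\lambda)=0$ for
some $\lambda\in\Lambda$, then $\zseq(\lambda)$ forces $C\ge f(\lambda)$ and we
are done. Otherwise $g>0$ throughout $\Lambda$, because $g$ is continuous and
$f(\lambda)\to\infty$ as $\lambda\to\infty$.

For $\lambda\in\Lambda$, let $\varepsilon(\lambda)$ be the smallest eigenvalue
among the matrices $D_k(\lambda)$, attained at stage $j$ with unit eigenvector
$v$. Use the strategy of the second step with this $j$ and $v$. Both roots
satisfy $|s|=|w_j^s-z_j|\le2\sqrt\alpha$, so \eqref{eq:key} gives
\[
2\alpha V^*(x_0)\ge f(\lambda)-4\alpha\varepsilon(\lambda)
\ge\inf_\Lambda f-4\alpha\varepsilon(\lambda)
\]
It remains to show that $\inf_\Lambda\varepsilon=0$. Suppose instead that
$\varepsilon\ge c>0$ on $\Lambda$. Then $\bar\lambda\ge c$, since
$\varepsilon(\lambda)\le\lambda$. Let $\lambda\downarrow\bar\lambda$ at the
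stages $k=N-1,\dots,0$ in turn. At each stage this gives
$D_k(\bar\lambda)\succeq cI$, so $\Pi_k$ is defined and continuous at
$\bar\lambda$. Hence $\bar\lambda\in\Lambda$, a contradiction.
\end{proof}

\end{document}
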